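\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\s}[2]{\mathrm{score}_{#1}(#2)}
\newcommand{\prob}[3]{\smallskip\par\noindent\textbf{Name:} #1\par
\noindent\textbf{Given:} #2\par\noindent\textbf{Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{A Short Proof for Scoring-Rule Manipulation\\ with Single-Plateaued Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider weighted coalitional manipulation for a fixed scoring vector, in the
nonunique-winner model and with the societal axis given. Fitzsimmons and
Hemaspaandra showed that if this problem is in P for single-peaked total orders,
then it is in P for single-peaked and single-plateaued votes with ties, scored
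using max, min, round down, or average. Their proof works through the tractable
cases of a dichotomy theorem of Brandt et al. We give a short proof of the full
statement that needs no classification of scoring vectors. We show that any
instance on which a simple two-vote test errs can be turned into a reduction from
Partition to the tie-free problem. The only outside result used is the
NP-completeness of Partition.
\end{abstract}

\section{Introduction}

Voters can often change the outcome of an election by misreporting their
preferences, and since the work of Bartholdi, Tovey, and Trick~\cite{btt} it has
been standard to ask how hard such a manipulation is to find. For coalitions of
weighted voters the problem is NP-complete for every scoring rule other than those
equivalent to plurality or to the trivial rule~\cite{hh}. Many of these rules
become easy to manipulate when the votes are tie-free and single-peaked in the
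sense of Black~\cite{black48}. Faliszewski et al.~\cite{fhhr} determined which
three-candidate rules do so, and Brandt et al.~\cite{bbhh} extended this dichotomy
to every fixed number of candidates.

Fitzsimmons and Hemaspaandra~\cite{fh} asked whether these easy cases survive when
voters may state ties. Their main theorem~\cite[Theorem~3]{fh} says that, in the
nonunique-winner model with a given axis, they all do. This holds for single-peaked
and for single-plateaued votes, and for each of four ways of scoring ties. The
proof first shows that the manipulators may rank their candidate uniquely first.
It then takes the list of tractable scoring vectors from Brandt et al.\ and treats
the entries in turn, referring for the principal entry to the argument
behind~\cite[Lemma~6.6]{bbhh}. A complete verification therefore includes both
that argument and the hardness proofs which show that the list is exhaustive.

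We prove the same theorem without knowing which vectors are tractable. One
algorithm is tried for all of them: the manipulators all cast the same vote, which
ranks their candidate first, then one whole side of the axis, and then the other.
If this algorithm errs on even one instance with ties, that instance supplies the
gadget for a reduction from Partition to the problem \emph{without} ties. The
proof has three steps: a lemma that removes ties from a vote, a lemma that extracts
the gadget, and a single reduction. It uses no result from~\cite{bbhh}
or~\cite{fh}, although it does use ideas from both, which we credit in
Section~\ref{sec:related}.

\section{Preliminaries}

An election has $m$ candidates and a finite collection of votes, each with a
positive integer weight written in binary. A vote is a \emph{weak order}
$G_1 \succ \cdots \succ G_r$, where the \emph{groups} $G_i$ of tied candidates
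partition the candidate set. It is a \emph{total order} if all groups are
singletons, a \emph{top order} if all but possibly $G_r$ are, and a
\emph{bottom order} if all but possibly $G_1$ are. We write $[x,y]$ for the set of
integers from $x$ to $y$.

\subsection{Election System Definitions}

Throughout, $\alpha=\langle\alpha_1,\dots,\alpha_m\rangle$ is a fixed scoring
vector of integers with $\alpha_1\ge\cdots\ge\alpha_m\ge0$. The case $m=1$ is
trivial, so let $m\ge2$. A total order gives $\alpha_j$ points to the candidate in
position $j$. We use the four \emph{extensions} to weak orders
from~\cite{fh15,fh}. Let $c\in G_i$ and $h_i=|G_1|+\cdots+|G_{i-1}|$. The first
three extensions assign $c$ a position $\pi(c)\in[1,m]$ and give it
$\alpha_{\pi(c)}$ points.

\smallskip
\noindent\textbf{Max:} $\pi(c)=h_i+1$.

\noindent\textbf{Min:} $\pi(c)=h_i+|G_i|$.

\noindent\textbf{Round down:} $\pi(c)=m-r+i$.

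\noindent\textbf{Average:} $c$ gets the mean of
$\alpha_{h_i+1},\dots,\alpha_{h_i+|G_i|}$.
\smallskip

For the first three extensions, $c\succ d$ implies $\pi(c)<\pi(d)$, and $\pi(c)$
exceeds the number $h_i$ of candidates preferred to $c$. (For round down, note
that $h_i+1+(r-i)\le m$.) For all four, a vote gives nobody more than $\alpha_1$
points, and it gives $c$ more points than $d$ only if $c\succ d$.

We write $\s{v}{c}$ for the points that a vote $v$ gives to $c$, and $\s{V}{c}$
for the weighted sum over a collection $V$. Every candidate with the highest total
is a winner. This is the nonunique-winner model, in which the theorem
of~\cite{fh} is stated.

\subsection{Election Problems}

Constructive weighted coalitional manipulation is due to Conitzer, Sandholm, and
Lang~\cite{csl}.

\prob{$\alpha$-CWCM}{$m$ candidates, a collection $S$ of weighted votes, the
weights of the manipulators, and a preferred candidate $p$.}{Can the manipulators
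vote so that, together with $S$, they make $p$ a winner?}

In the single-peaked and single-plateaued versions an axis is part of the input,
as proposed by Walsh~\cite{walsh}. All votes, including those of the manipulators,
must then be of the specified type with respect to that axis.

\subsection{Computational Complexity}

Every version of $\alpha$-CWCM that we consider is in NP, since the votes of the
manipulators can be guessed. We reduce from the following NP-complete
problem~\cite{karp}.

\prob{Partition}{Positive integers $k_1,\dots,k_n$ with even sum $2K$.}{Does some
subcollection have sum $K$?}

\section{Models of Single-Peaked Preferences}

We name the candidates $1,\dots,m$ from left to right along the axis. Thus $<$
refers to the axis and $\succ$ to a vote. The following notions are due to
Black~\cite{black48,black58}.

\begin{definition}
A vote is \emph{single-plateaued} if its top group (the plateau) is an interval of
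the axis and its preference strictly decreases as we move away from the plateau in
either direction. It is \emph{single-peaked} if in addition the plateau is a single
candidate (the peak).
\end{definition}

In such a vote every group other than the plateau has at most two members. The
definitions are invariant under the reflection $c\mapsto m+1-c$, so we use the
mirror image of each statement freely.

\begin{observation}\label{obs}
If $a<c$ and a single-plateaued vote has $a\succ c$, then it prefers each of
$a,\dots,c-1$ to $c$, and it has $c\succ c+1\succ\cdots\succ m$.
\end{observation}

Indeed, $c$ must lie to the right of the plateau. A candidate between $a$ and $c$
is preferred to $a$ if it lies to the left of the plateau, and is preferred to $c$
otherwise.

\section{Computational Results}

Fix one of the four extensions. For a candidate $p$, define the single-peaked
total orders
\begin{align*}
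\lambda_p&=(p\succ p-1\succ\cdots\succ 1\succ p+1\succ\cdots\succ m),\\
\rho_p&=(p\succ p+1\succ\cdots\succ m\succ p-1\succ\cdots\succ 1).
\end{align*}
The \emph{two-vote test} accepts an instance if $p$ wins when all manipulators
vote $\lambda_p$, or wins when they all vote $\rho_p$. It runs in polynomial time
and never accepts a no-instance. We will show that if it rejects a yes-instance,
then $\alpha$-CWCM is NP-hard for single-peaked total orders.

Our first lemma is the only place where the extensions need to be told apart.

\begin{lemma}\label{lem:untie}
Let $a<c$ and let $v$ be a single-plateaued vote with $a\succ c$. Then
$\s{v}{c}\ge\alpha_c$. Moreover, there are single-peaked total orders $v'$ and
$v''$ with peak $a$ such that
\[
\tfrac12\bigl(\s{v'}{d}+\s{v''}{d}\bigr)\ge\s{v}{d}
\quad\text{for all $d\ge c$, with equality for $d=c$.}
\]
\end{lemma}

\begin{proof}
For max, min, or round down, let $j=\pi(c)$. By Observation~\ref{obs}, $j>c-a$,
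and $\pi(d)\ge j+d-c$ for all $d\ge c$. Taking $d=m$ gives $j\le c$, so
$\s{v}{c}\ge\alpha_c$. Also, $\ell=c-j+1$ lies in $[1,a]$. The single-peaked total
order
\[
(a\succ a-1\succ\cdots\succ\ell)\succ(a+1\succ\cdots\succ m)\succ
(\ell-1\succ\cdots\succ1)
\]
puts each $d\ge c$ in position $j+d-c$, so it serves as both $v'$ and $v''$.

For average, each $d\ge c$ is in a group of size at most two, so its score is the
mean of its scores under max and min. Hence $\s{v}{c}\ge\alpha_c$, and we can take
$v'$ and $v''$ to be the orders just built for max and for min.
\end{proof}

It follows that $\lambda_p$ is a best vote for $p$ against every candidate on its
right, and $\rho_p$ against every candidate on its left. That is, every
single-plateaued vote $v$ satisfies
\begin{equation}\label{eq:best}
\s{v}{p}-\s{v}{c}\le
\begin{cases}
\alpha_1-\alpha_c&\text{if $c>p$, with equality for $\lambda_p$,}\\
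\alpha_1-\alpha_{m+1-c}&\text{if $c<p$, with equality for $\rho_p$.}
\end{cases}
\end{equation}
If $p\succ c$, the bound is given by Lemma~\ref{lem:untie} or its mirror image.
Otherwise the left side is at most $0$.

From now on, let $t\ge2$ be the last position with $\alpha_t=\alpha_2$, and let
$u=m+1-t$ be its reflection. The next lemma turns an error of the test into a
tie-free gadget.

\begin{lemma}\label{lem:gadget}
Suppose that the two-vote test rejects a yes-instance of $\alpha$-CWCM for
single-plateaued weak orders. Then there are candidates $a<q<b$ and a collection
$R$ of weighted single-peaked total orders, each with peak $a$ or $b$, such that
\begin{enumerate}
\item[(A)] $a<u$, $b>t$, and $b-a\le t$;
\item[(B)] $b-a=2$ or $u\le q\le t$;
\item[(C)] $a$ and $b$ both have higher scores than $q$ in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the instance have nonmanipulators $S$, preferred candidate $p$, and total
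manipulator weight $W$. Put
\[
\theta=\s{S}{p}+(\alpha_1-\alpha_2)W
\qquad\text{and}\qquad
I=[\min(p,u),\,\max(p,t)].
\]
Each $c\in I$ other than $p$ has $p<c\le t$ or $u\le c<p$. So by~\eqref{eq:best},
no vote gives $p$ a lead of more than $\alpha_1-\alpha_2$ over any $c\in I$. Since
$p$ can be made a winner, $\s{S}{c}\le\theta$ for all $c\in I$.

When all manipulators vote $\lambda_p$, by~\eqref{eq:best} $p$ does at least as
well against each candidate on its right as in a successful manipulation. So $p$
must be beaten by some $a_0<p$. As $\lambda_p$ gives $\alpha_1$ points to $p$ and
at most $\alpha_2$ to $a_0$, we have $\s{S}{a_0}>\theta$. Hence $a_0$ lies to the
left of $I$, and in particular $u\ge2$. Symmetrically, some $b_0$ to the right of
$I$ has $\s{S}{b_0}>\theta$.

Choose $a$, $q$, and $b$ as follows.
\begin{itemize}
\item If $t\le u$, let $q$ be the point of $[t,u]$ nearest to $p$, and let $a=q-1$
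and $b=q+1$.
\item If $u<t$, let $q=t$, $a=u-1$, and $b=t+1$.
\end{itemize}
Since $t,u\ge2$, both choices satisfy (A) and (B). Both also have
$[a+1,b-1]\subseteq I$. Thus $a_0\le a<q<b\le b_0$, and $a_0$ and $b_0$ have higher
scores than $q$ in $S$.

It remains to build $R$ from $S$. Discard the votes that prefer neither $a_0$ nor
$b_0$ to $q$. This does not reduce the lead of $a_0$ or of $b_0$ over $q$. By
Observation~\ref{obs}, a vote $v$ with $a_0\succ q$ has $a\succ q\succ b_0$ and
ranks $b$ at least as high as $b_0$. Replace it by the two orders that
Lemma~\ref{lem:untie} provides for $a$ and $c=q$, each with the weight of $v$. On
average these two orders give $\alpha_1\ge\s{v}{a_0}$ points to $a$, exactly
$\s{v}{q}$ to $q$, and at least $\s{v}{b}\ge\s{v}{b_0}$ to $b$. Treat the votes
with $b_0\succ q$ symmetrically. In the resulting collection $R$, the leads of $a$
and $b$ over $q$ are at least twice the respective leads of $a_0$ and $b_0$ over
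$q$ in $S$. This proves~(C).
\end{proof}

The preferred candidate in our reduction is $q$, which may differ from $p$. This
is allowed because the preferred candidate is part of the input.

\begin{lemma}\label{lem:hard}
If there exist $a$, $q$, $b$, and $R$ as in the conclusion of
Lemma~\ref{lem:gadget}, then $\alpha$-CWCM is NP-hard for single-peaked total
orders.
\end{lemma}

\begin{proof}
Define the \emph{gain} of a vote or collection $V$ to be the pair
\[
\bigl(\s{V}{q}-\s{V}{a},\ \s{V}{q}-\s{V}{b}\bigr).
\]
We compare gains coordinatewise. Let $e=\alpha_1-\alpha_{m+1-a}$,
$f=\alpha_1-\alpha_b$, and $g=\alpha_1-\alpha_2$. By (A), $e>g$ and $f>g$.

\smallskip\noindent\emph{The options of a manipulator.}
Since $b-a\le t$, the gain of $\lambda_q$ is $(g,f)$ and the gain of $\rho_q$ is
$(e,g)$. We claim that every single-peaked total order has gain at most $(g,f)$ or
at most $(e,g)$. By~\eqref{eq:best} its gain is at most $(e,f)$, so we need only
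one coordinate to be at most $g$. This is clear if $a\succ q$ or $b\succ q$.
Otherwise, by Observation~\ref{obs}, the higher ranked of $a$ and $b$ is preceded
only by candidates in $[a+1,b-1]$. Its position is then at most $b-a\le t$, so it
gets at least $\alpha_2$ points. This proves the claim.

\smallskip\noindent\emph{The construction.}
Let the votes of $R$ with peak $a$ have total gain $(-A_1,A_2)$, and let those with
peak $b$ have total gain $(B_1,-B_2)$. The former rank $q$ above $b$ and the latter
rank $q$ above $a$. Together with (C), this gives $A_1>B_1\ge0$ and $B_2>A_2\ge0$.
So $\Delta=A_1B_2-A_2B_1$ is a positive integer.

Given a Partition instance $k_1,\dots,k_n$ with sum $2K$, let $x=K(e+g)$ and
$y=K(f+g)$. The nonmanipulators are the votes of $R$, with their weights multiplied
by $B_2x+B_1y$ if the peak is $a$ and by $A_2x+A_1y$ if the peak is $b$. Their
total gain is $(-\Delta x,-\Delta y)$. The manipulators have weights
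$\Delta k_1,\dots,\Delta k_n$, and the preferred candidate is $q$. Since $R$ is
fixed, the construction takes polynomial time.

\smallskip\noindent\emph{A partition makes $q$ a winner.}
Let one half vote $\lambda_q$ and the other half $\rho_q$. The manipulators have
total gain $(\Delta x,\Delta y)$, so $a$, $q$, and $b$ tie. Every vote has peak
$a$, $q$, or $b$, so no candidate to the left of $a$ outscores $a$ and no candidate
to the right of $b$ outscores $b$. If there is any further candidate $c$, then
$b-a>2$, and (B) gives $u\le q\le t$. The candidates that a vote prefers to $q$ all
lie on one side of $q$, so the position of $q$ is at most $\max(q,m+1-q)\le t$.
Thus $q$ gets at least $\alpha_2$ points from every vote, while $c$ is never first
and gets at most $\alpha_2$. So $q$ is a winner.

\smallskip\noindent\emph{If $q$ is a winner, there is a partition.}
Let $z$ be the sum of the $k_i$ over those manipulators whose vote has gain at most
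$(g,f)$. The other manipulators cast votes with gain at most $(e,g)$. Since $q$
scores at least as much as $a$ and $b$,
\[
zg+(2K-z)e\ge K(e+g)
\qquad\text{and}\qquad
zf+(2K-z)g\ge K(f+g).
\]
These say that $(K-z)(e-g)\ge0$ and $(z-K)(f-g)\ge0$. Hence $z=K$.
\end{proof}

The theorem of Fitzsimmons and Hemaspaandra now follows.

\begin{theorem}[{\cite[Theorem~3]{fh}}]\label{thm:main}
Fix a scoring vector $\alpha$, and consider $\alpha$-CWCM in the nonunique-winner
model with the axis given. If the problem is in P for single-peaked total orders,
then it is in P for single-peaked and for single-plateaued top orders, bottom
orders, and weak orders, under each of max, min, round down, and average.
\end{theorem}

\begin{proof}
Fix one of these six types of votes and an extension. The votes $\lambda_p$ and
$\rho_p$ are of this type, and every vote of this type is a single-plateaued weak
order. If the two-vote test accepts every yes-instance, it decides the problem in
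polynomial time. Otherwise Lemmas~\ref{lem:gadget} and~\ref{lem:hard} show that the
problem for single-peaked total orders is NP-hard. The hypothesis then gives
$\mathrm{P}=\mathrm{NP}$, and our problem is in P because it is in NP.
\end{proof}

The same lemmas give a statement that does not mention complexity classes.

\begin{corollary}
Fix $\alpha$ and one of the four extensions. In the nonunique-winner model, the
two-vote test decides $\alpha$-CWCM for single-plateaued weak orders if and only if
it decides $\alpha$-CWCM for single-peaked total orders.
\end{corollary}

\begin{proof}
A rejected yes-instance for total orders is also one for weak orders. Conversely,
suppose the test rejects a yes-instance for weak orders, and apply the reduction of
Lemma~\ref{lem:hard} to $k_1=k_2=1$. The result is a yes-instance for total orders.
The test rejects it, since two identical votes give $z\in\{0,2\}$ while $K=1$.
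\end{proof}

\section{Related Work}\label{sec:related}

Theorem~\ref{thm:main} is due to Fitzsimmons and Hemaspaandra~\cite{fh}, and theirs
is the only earlier proof that we know of. They also discard and modify
nonmanipulator votes in order to reuse an argument for total orders. In their
treatment of Copeland elections they replace a vote with ties by two total orders,
obtained by breaking the ties in opposite directions. Lemma~\ref{lem:untie} is in
that spirit, but its orders need not refine the original vote. We do not revisit
their results on Copeland, on elimination veto, or on the effect of the axis.

The votes $\lambda_p$ and $\rho_p$, and the idea of asking whether $p$ can trail
candidates on both of its sides, come from the algorithms of Brandt et
al.~\cite{bbhh}, which extend work of Faliszewski et al.~\cite{fhhr} and are reused
in~\cite{fh}. Reductions from Partition in which two rivals force the manipulators
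to split evenly are standard~\cite{csl,hh,fhhr,bbhh}, and Lemma~\ref{lem:hard}
follows this pattern. In particular, our condition $\Delta>0$ plays the role of the
inequality
\[
(\alpha_1-\alpha_i)(\alpha_1-\alpha_j)>(\alpha_i-\alpha_{i+1})(\alpha_j-\alpha_{j+1})
\]
in~\cite{bbhh}. What we add is the extraction of the gadget from an error of the
algorithm, together with the move from $p$ to $q$, which lets one reduction serve
for every scoring vector on which the test errs.

Under more permissive notions of single-peakedness, ties can raise the complexity
of manipulation from P to NP-complete. This was shown by Fitzsimmons and
Hemaspaandra~\cite{fh15} and by Menon and Larson~\cite{ml}. Those notions allow
ties between candidates on the same side of the peak, so the strict chain in
Observation~\ref{obs} is not available for them.

\section{Conclusions}

For a fixed scoring vector in the nonunique-winner model, and for each of the four
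extensions, single-plateaued votes can defeat the two-vote test only if
single-peaked total orders already do. In that case the tie-free problem is
NP-hard. This gives the theorem of Fitzsimmons and Hemaspaandra without a
classification of scoring vectors. It also shows again that $\alpha$-CWCM for
single-peaked total orders is always in P or NP-complete. For an explicit
description of the vectors on each side, we refer to Brandt et al.~\cite{bbhh}.

\end{document}
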